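# Sparse Estimates Can Predict Worse than Least Squares: Regret Lower Bounds for Distributed Sparse Identification under Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far sparsity can improve the logarithmic regret of adaptive prediction over a fixed connected sensor network. The parameter lies in the unit ball of $\mathbb R^m$ and has at most $d$ nonzero elements. The noise is Gaussian. The regressors have bounded leverage and total energy at most $r$, and they may depend on the current estimates. Distributed least squares has regret $O(m\log r)$, and we show that unconstrained estimates can achieve $O(d\log r)$. In contrast, every algorithm whose estimates are themselves $d$-sparse has worst-case regret $\Omega(md\log r)$, provided that $2\le d\le c_0m$ and $r$ is large in terms of $m$. Thus estimates with the correct sparsity are worse than least squares by a factor of order $d$. An algorithm that is not computationally efficient matches this lower bound within a factor $\log m$. For $k$-sparse estimates with $d\le k\le m/128$ and polynomial energy $r\ge m^2$, the optimal regret is $md^2/k$ up to logarithmic factors. Here the lower bound comes from a bounded feedback law that excites the estimated zero set.

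## 1 Introduction

In a sensor network, the nodes identify a common parameter from local measurements and from messages sent by their neighbors. When the estimates are used for control or for choosing the next measurement, they influence later regressors. Assumptions of independence are then unavailable, and performance is often measured by the accumulated regret of the adaptive predictor. Xie, Zhang and Guo (2021) proved that distributed least squares (LS) has regret $O(\log r_t)$, where $r_t$ is the accumulated energy of the regressors. They assume bounded leverage and no excitation. Gan, Xie, Liu and Zhang (2026) treat growing dimensions.

Many parameters of interest are sparse. Zhao, Yin and Bai (2020) showed that an adaptive LASSO finds the zero elements of a feedback system after finitely many observations, under a non-persistent excitation condition. Wang and Zhu (2024) weakened this condition to that of Lai and Wei (1982). Gan and Liu (2022) proved set convergence over networks. They also used an $L_1$-regularized estimate as a predictor, and showed in their Theorem 2 that its regret remains $O(\log r_t)$. The constant in that theorem is unspecified, so it leaves open whether the sparse estimate predicts better than LS. One would expect that a good sparse estimate replaces the dimension $m$ in the constant by the sparsity $d$.

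Results in online learning support this expectation. Gerchinovitz (2013) obtained regret bounds that are linear in the sparsity and logarithmic in the dimension. Related bounds are known for design vectors given in advance (Qian, Rakhlin and Zhivotovskiy, 2024) and for adaptive control (Boveiri and Mohajerin Esfahani, 2026). These methods do not keep their estimates sparse. Guarantees for sparse iterates have been obtained under conditions on the design (Steinhardt, Wager and Liang, 2014; Kale, Karnin, Liang and Pál, 2017). The known obstacles in online sparse regression concern computation or partial observation of the regressors (Foster, Kale and Karloff, 2016; Cao et al., 2026).

We show that the expectation is false under feedback, even with complete observations and unlimited computation. For Gaussian noise, bounded leverage, a parameter in the unit ball and a fixed connected network, the contributions are as follows.

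- We give a bounded feedback law under which every algorithm with $k$-sparse estimates, $d\le k\le m/128$, has worst-case regret $\Omega(md^2/k)$. LS has regret $O(m\log m)$ on the same data.
- For $2\le d\le c_0m$ and large energy $r$, every algorithm with $d$-sparse estimates has worst-case regret $\Omega(md\log r)$. A uniform version of the bound of Gan and Liu therefore cannot have a constant of order $d$, or even $m$, for such estimates.
- We match the first bound within a factor $\log^2m$ and the second within a factor $\log m$. The polynomial dependence on $m$ disappears if the estimates may be dense, or if they are randomized and not fed back.

We are not aware of an earlier result in which every sparse online estimator is worse than LS by an unbounded factor.

Section 2 formulates the problem and Section 3 states the results. The proofs are in Section 4. Section 5 gives an example, and Section 6 concludes.

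## 2 Problem formulation

### 2.1 Basic notations

We write $\|x\|$ for the Euclidean norm and $\|x\|_W^2=x^TWx$. A vector is *$k$-sparse* if it has at most $k$ nonzero elements. The standard basis vectors are $e_l$, and $\mathbf 1_H=\sum_{l\in H}e_l$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. For positive definite $Q$, we have $xx^T\preceq cQ$ if and only if $x^TQ^{-1}x\le c$. Relative entropy is denoted by $\mathrm{KL}$.

### 2.2 Graph theory

The $n$ sensors are the nodes of an undirected graph $\mathcal G$, whose weighted adjacency matrix $(a_{ij})$ is symmetric and stochastic.

**Assumption 1.** The graph $\mathcal G$ is connected.

Let $D$ be its diameter, with $D=1$ if $n=1$. In a *distributed* algorithm, messages travel along one edge per time step. Their size is not restricted.

### 2.3 Observation model

In round $t=0,1,\dots$, sensor $i$ observes $\varphi_{t,i}\in\mathbb R^m$ and
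$$y_{t+1,i}=\varphi_{t,i}^T\theta+w_{t+1,i}.$$
Before the round, it computes an estimate $\beta_{t,i}$ from data of rounds $s<t$ and possibly from random coins. This is the timing used by Gan and Liu (2022).

The regressors are then generated by a *feedback law*. This is a measurable function of the past data, the estimates up to time $t$, and a private random seed. A *system* is a pair consisting of $\theta$ and a feedback law. The algorithm is told neither.

**Assumption 2.** The $w_{t,i}$ are independent $N(0,1)$ variables. The noise, the coins and the seed are mutually independent.

The regret over the network is
$$R=\sum_{t\ge0}\sum_{i=1}^n\big(\varphi_{t,i}^T(\beta_{t,i}-\theta)\big)^2 .$$
The distributed LS algorithm starts from $P_{0,i}=I$ and $\theta_{0,i}=0$, and sets
$$P_{t+1,i}^{-1}=\sum_ja_{ij}\big(P_{t,j}^{-1}+\varphi_{t,j}\varphi_{t,j}^T\big),\qquad
\theta_{t+1,i}=P_{t+1,i}\sum_ja_{ij}\big(P_{t,j}^{-1}\theta_{t,j}+\varphi_{t,j}y_{t+1,j}\big).\tag{1}$$

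A system belongs to the class $\mathcal S(d,r)$ if $\theta$ is $d$-sparse, $\|\theta\|\le1$, and almost surely, whichever algorithm is used,
$$\varphi_{t,i}^TP_{t,i}\varphi_{t,i}\le1\quad\text{for all }t,i,\qquad 1+\sum_{t,i}\|\varphi_{t,i}\|^2\le r.\tag{2}$$
The first inequality is the leverage hypothesis in Theorem 2 of Gan and Liu, with constant one. It holds whenever $\|\varphi_{t,i}\|\le1$, since $P_{t,i}^{-1}\succeq I$. The second says that their $r_t$ never exceeds $r$.

An algorithm is *$k$-sparse* if all its estimates are $k$-sparse. We want to determine the minimax regret $\mathcal R_k(r)$. It is the infimum of all $\rho$ such that some $k$-sparse distributed algorithm satisfies $\mathbb P(R\le\rho)>1/2$ on every system in $\mathcal S(d,r)$.

## 3 The main results

Assumptions 1 and 2 hold throughout.

### 3.1 Lower bounds on the regret

Our benchmark is the bound of Xie, Zhang and Guo (2021), with its constant made explicit.

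**Proposition 1.** If $\|\theta\|\le1$ and the regressors are adapted and satisfy (2), then the estimates (1) satisfy $\mathbb ER\le2n(1+m\log r)$.

The next two theorems hold even when every sensor receives all past data without delay.

**Theorem 1.** Let $1\le d\le k\le m/128$. There is an integer $T<m^2$ with the following property. Consider the feedback law
$$\varphi_{t,1}=m^{-1/2}\mathbf 1_{H_t}\quad(t<T),\qquad H_t=\{l:\beta_{t,1}(l)=0\},\tag{3}$$
with all other regressors zero. For every $k$-sparse algorithm there is a $d$-sparse unit vector $\theta$ such that
$$\mathbb P\big(R\ge2^{-17}md^2/k\big)\ge1/2 .$$
This system belongs to $\mathcal S(d,m^2)$.

The law (3) is bounded and does not involve $\theta$, so it may be disclosed to the algorithm. One might still hope that the resulting cost is an additive constant, negligible as $r\to\infty$. Our main lower bound shows that the cost multiplies $\log r$.

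**Theorem 2.** There are absolute constants $c_0,c>0$ and a function $r_0(m)$ with the following property. Let $2\le d\le k\le c_0m$ and $r\ge r_0(m)$. For every $k$-sparse algorithm there is a system in $\mathcal S(d,r)$ such that
$$\mathbb P\Big(R\ge\frac cn\,\frac{md^3}{k^2}\log r\Big)\ge\frac12 .$$

**Remark 1.** Both theorems also constrain algorithms with no fixed support size, such as the $L_1$-regularized algorithms of Gan and Liu with any weighting coefficients. Apply the theorem to the modified algorithm that outputs zero once an estimate has had more than $k$ nonzero elements. The two runs agree until that time. Hence, with probability at least $1/2$, the original algorithm either incurs the stated regret or produces an estimate with more than $k$ nonzero elements.

**Remark 2.** Theorem 2 concerns guarantees that are uniform over $\mathcal S(d,r)$. Its system depends on $r$, and its feedback law depends on $\theta$. It makes no claim about the almost sure limit along one fixed system of infinite energy.

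### 3.2 Upper bounds on the regret

The following algorithm uses $d$, $r$, $n$ and $D$. Put
$$\bar m=m+1,\quad B=50\,d\log r,\quad \bar B=2(n+B),\quad \lambda=\bar B/m,\quad \varepsilon=\lambda/(4\bar m^2),$$
and let $f(x)=(x+\varepsilon)\log(1+x/\varepsilon)$. For each $S\subset\{1,\dots,m\}$ with $|S|=d$, let
$$U_S=\{(\beta,1)\in\mathbb R^{\bar m}:\beta\text{ is supported in }S\}.$$
Let $\mathcal N$ be an $r^{-1/2}$-net of the $d$-sparse vectors in the unit ball, with $|\mathcal N|\le(3m\sqrt r)^d$.

**Algorithm 1.**

**Step 1.** Let $q_t$ be the probability distribution on $\mathcal N$ proportional to $\exp\big(-\frac14\sum_{s<t}\sum_i(y_{s+1,i}-\varphi_{s,i}^T\vartheta)^2\big)$. Define
$$z_{t,i}=\sum_{\vartheta}q_{t+1}(\vartheta)\,\varphi_{t,i}^T\vartheta,\qquad \chi_{t,i}=(\varphi_{t,i},-z_{t,i}),\qquad W_t=\mathrm{diag}(nI_m,\,n+B)+\sum_{s<t}\sum_i\chi_{s,i}\chi_{s,i}^T .$$

**Step 2.** With $W=W_t$, minimize
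$$g_W(p,u)=\operatorname{tr}f\big(W^{1/2}MW^{1/2}\big)+\lambda\,\mathrm{KL}(p\,\|\,\text{uniform}),\qquad M=\sum_Sp_Su_Su_S^T,$$
over probability vectors $(p_S)$ and points $u_S\in U_S$.

**Step 3.** Apply Lemma 3 below to the minimizer, with $j=\lfloor k/d\rfloor$. This gives an average $\bar u_t$ of $j$ of the points $u_S$.

**Step 4.** Every sensor takes as $\beta_{t,i}$ the first $m$ elements of $\bar u_{\max\{t-D+1,0\}}$.

The estimates are $k$-sparse. The sensors relay all data, so at time $t$ each of them knows the rounds $s\le t-D$, which is all that Step 4 needs. All choices are made by fixed measurable rules.

**Theorem 3.** Let $1\le d\le k\le m$ and $r\ge m\ge3$. There is a constant $C$, depending only on $n$, such that on every system in $\mathcal S(d,r)$ each of the following holds with probability at least $1-1/r$.

1. Algorithm 1 satisfies $R\le C\,(md^2/k)\log m\,\log r$.
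2. If Steps 2 and 3 are replaced by $\bar u_t=\arg\min\{\|u\|_{W_t}:u\in\mathbb R^m\times\{1\}\}$, the resulting unconstrained estimates satisfy $R\le Cd\log r$.
3. Suppose that the feedback law does not use the estimates. If $\bar u_t$ is drawn at random from the distribution $\tilde p$ of Lemma 3, the estimates are $d$-sparse, and the mean of $R$ over the coins is at most $Cd\log m\,\log r$.

Theorems 1–3 give the following.

**Corollary 1.** There are $c',C'>0$, depending only on $n$, such that
$$c'\,md\log r\le\mathcal R_d(r)\le C'\,md\log m\,\log r\qquad(2\le d\le c_0m,\ r\text{ large in terms of }m),$$
$$c'\,md^2/k\le\mathcal R_k(r)\le C'\,(md^2/k)\log m\,\log r\qquad(d\le k\le m/128,\ r\ge m^2).$$

**Remark 3.** For polynomial $r$, the second line shows that reaching the LS bound requires about $\min\{d^2,m\}$ nonzero elements, up to logarithmic factors. Parts 2 and 3 of Theorem 3 show that the loss requires both the sparsity constraint and the feedback of the estimates.

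## 4 Proofs of the main results

We begin with three lemmas. The first builds many sparse vectors whose long linear combinations are never sparse. It uses the standard random construction of an expander (cf. Sipser and Spielman, 1996).

**Lemma 1.** Let $1\le d_1\le k\le2^{-17}m_1$. There are $K\ge2^{-17}m_1$ linearly independent $d_1$-sparse vectors $x_1,\dots,x_K\in\mathbb R^{m_1}$ such that every $k$-sparse combination $\sum_jc_jx_j$ has at most $4k/d_1$ nonzero coefficients.

**Proof.** For $d_1\le4$, take the standard basis. Otherwise put $b=\lfloor m_1/d_1\rfloor$, $j_0=\lfloor2^{-12}b\rfloor$ and $K=\lfloor d_1j_0/4\rfloor$. Then $d_1j_0\ge2^{-14}m_1$ and $K\ge2^{-17}m_1$.

Take $d_1$ disjoint blocks of $b$ coordinates. Independently for each vector, form its support by choosing one uniform coordinate from each block. For $I\subset\{1,\dots,K\}$, let $N(I)$ be the union of the corresponding supports.

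Suppose $|I|=j\le j_0$, and expose the $jd_1$ choices one at a time. Each repeats an earlier choice with conditional probability at most $j/b$. So the probability that $|N(I)|<jd_1/2$ for some $I$ of size $j$ is at most
$$\Big(\frac{ed_1b}{j}\Big)^j2^{jd_1}\Big(\frac jb\Big)^{jd_1/2}\le\big(ed_14^{-d_1}\big)^j\le20^{-j}.$$
These bounds sum to less than one. We can therefore fix supports with $|N(I)|\ge\frac12d_1\min\{|I|,j_0\}$ for all $I$. Fill the supports with algebraically independent real numbers, and let $X=(x_1,\dots,x_K)$.

Let $c$ have support $I\ne\emptyset$. We claim that $Xc$ has fewer than $|I|$ zeros in $N(I)$. For a set $Z$ of such zero rows, let $C(Z)\subset I$ be the set of columns having a nonzero entry in $Z$. If the claim fails, there is a minimal nonempty $Z$ with $|C(Z)|\le|Z|$.

Every row of $Z$ meets a column of $I$. Together with minimality, this gives $|C(Z)|=|Z|$ and Hall's condition for all subsets of $Z$. Thus $Z$ and $C(Z)$ have a perfect matching. By algebraic independence, the corresponding square submatrix is nonsingular. It follows that $c$ vanishes on $C(Z)$, a contradiction.

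Hence $Xc$ has more than $|N(I)|-|I|$ nonzero elements. This number is at least $d_1|I|/4$ if $|I|\le j_0$. Otherwise it is at least $d_1j_0/2-K\ge d_1j_0/4\ge k$. Both assertions follow. ∎

The second lemma is the usual argument for a tempered posterior (cf. Zhang, 2006), applied after each observation has been used.

**Lemma 2.** Under the conditions of Theorem 3, with probability at least $1-1/r$,
$$\sum_{t,i}(z_{t,i}-\varphi_{t,i}^T\theta)^2\le B.\tag{4}$$

**Proof.** Let $\alpha_t(\vartheta)$, $\delta_t$ and $w_{t+1}$ be the vectors in $\mathbb R^n$ with entries $\varphi_{t,i}^T(\vartheta-\theta)$, $z_{t,i}-\varphi_{t,i}^T\theta$ and $w_{t+1,i}$. Then
$$q_{t+1}=Z_t^{-1}q_t\exp\big(\tfrac12\alpha_t^Tw_{t+1}-\tfrac14\|\alpha_t\|^2\big),$$
where $Z_t$ is the normalizing constant. Since $\delta_t$ is the mean of $\alpha_t$ under $q_{t+1}$, Jensen's inequality gives
$$Z_te^{\|\delta_t\|^2/8}\le\sum_\vartheta q_t(\vartheta)\exp\big(\tfrac12\alpha_t^Tw_{t+1}-\tfrac18\|\alpha_t\|^2\big).$$
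The right side has conditional mean one. Hence $\prod_{s<t}Z_se^{\|\delta_s\|^2/8}$ is a nonnegative supermartingale starting at one.

Choose $\vartheta^\circ\in\mathcal N$ within $r^{-1/2}$ of $\theta$ and put $\alpha_s^\circ=\alpha_s(\vartheta^\circ)$. Then $\sum_s\|\alpha_s^\circ\|^2\le1$. The process $\exp\sum_{s<t}\big(-\frac12\alpha_s^{\circ T}w_{s+1}-\frac18\|\alpha_s^\circ\|^2\big)$ is a martingale starting at one.

By the maximal inequality, both processes stay below $2r$ with probability at least $1-1/r$. On this event,
$$\prod_{s<t}Z_s\ge\frac1{|\mathcal N|}\exp\sum_{s<t}\big(\tfrac12\alpha_s^{\circ T}w_{s+1}-\tfrac14\|\alpha_s^\circ\|^2\big)\ge\frac{e^{-3/8}}{2r|\mathcal N|}.$$
Therefore $\sum_s\|\delta_s\|^2\le8\big(\log|\mathcal N|+2\log(2r)+\frac38\big)\le B$. ∎

The third lemma combines the weights of a robust scatter estimator (Maronna, 1976) with Maurey's sampling argument (Pisier, 1981).

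**Lemma 3.** Let $p$ be a probability distribution on finitely many nonzero points $u_S\in\mathbb R^{\bar m}$, and let $j\ge1$ be an integer. There are weights $c_S\in[0,1]$, a distribution $\tilde p$ on the points, and an average $\bar u$ of $j$ of the points (repetitions allowed), such that $\tilde M=\sum_Sp_Sc_Su_Su_S^T$ satisfies
$$c_Su_Su_S^T\preceq2\bar m\tilde M\ \text{ for all }S,\qquad\sum_S\tilde p_Su_Su_S^T\preceq2\tilde M,\qquad\bar u\bar u^T\preceq2(1+\bar m/j)\tilde M .$$

**Proof.** For $\zeta>0$, put $M_c=\zeta I+\sum_Sp_Sc_Su_Su_S^T$ and $\kappa_S=u_S^TM_c^{-1}u_S$. Brouwer's theorem gives weights with $c_S=\min\{1,2\bar m/\kappa_S\}$ for all $S$. Then $c_Su_Su_S^T\preceq2\bar mM_c$, and
$$\sum_Sp_S\min\{\kappa_S,2\bar m\}=\operatorname{tr}\big(M_c^{-1}(M_c-\zeta I)\big)\le\bar m .$$
So the set $\{S:c_S=1\}$ has mass at least $1/2$. Let $\tilde p$ be $p$ conditioned on this set.

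The second moment matrix of $\tilde p$ is at most $2M_c$, so its mean $\mu$ satisfies $\mu^TM_c^{-1}\mu\le2$. The average $\bar u$ of $j$ independent draws from $\tilde p$ thus has $\mathbb E\,\bar u^TM_c^{-1}\bar u\le2+2\bar m/j$. Fix a realization satisfying this bound.

Finally, let $\zeta\to0$ along a sequence on which the weights converge and on which $\tilde p$ and $\bar u$, which take finitely many values, are constant. ∎

### 4.1 Proof of Proposition 1

We follow Xie, Zhang and Guo (2021). Put $x_{t,i}=P_{t,i}^{-1}(\theta_{t,i}-\theta)$, $h_{t,i}=\varphi_{t,i}^TP_{t,i}\varphi_{t,i}$ and $L_t=\sum_ix_{t,i}^TP_{t,i}x_{t,i}$. By (1),
$$x_{t+1,i}=\sum_ja_{ij}(x_{t,j}+\varphi_{t,j}w_{t+1,j}).$$
The function $(x,Q)\mapsto x^TQ^{-1}x$ is jointly convex, and $(a_{ij})$ is doubly stochastic. With the matrix inversion formula, this gives
$$\mathbb EL_{t+1}\le\mathbb EL_t+\mathbb E\sum_i\frac{h_{t,i}-(\varphi_{t,i}^T(\theta_{t,i}-\theta))^2}{1+h_{t,i}} .$$
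By concavity of $\log\det$,
$$\sum_i\frac{h_{t,i}}{1+h_{t,i}}\le\sum_i\log(1+h_{t,i})\le\sum_i\big(\log\det P_{t+1,i}^{-1}-\log\det P_{t,i}^{-1}\big).$$
Sum over $t$, and use $h_{t,i}\le1$, $L_0\le n$ and $P_{t,i}^{-1}\preceq rI$. ∎

### 4.2 Proof of Theorem 1

The algorithm learns about a coordinate only by including it in the support of its estimate. It therefore faces an adaptive sensing problem, and our change of measure is in the spirit of Arias-Castro, Candès and Davenport (2013).

Put
$$b=\lfloor m/d\rfloor,\qquad\tau=\lceil md/128\rceil,\qquad T=\lfloor\tau db/(32k)\rfloor .$$
Since $m/2\le db\le m$ and $k\le m/128$,
$$T\ge2\tau,\qquad 2^{-14}m^2d/k\le T<m^2 .$$
All regressors have norm at most one, so (2) holds with $r=m^2$.

Take $d$ disjoint blocks of $b$ coordinates. Choose $J_g$ uniformly from block $g$, independently over $g$, and let $\theta=d^{-1/2}\sum_ge_{J_g}$. Call a coordinate *heavy* if it lies in the support of $\beta_{t,1}$ for at least $\tau$ of the times $t<T$. At most $kT/\tau\le db/32$ coordinates are heavy.

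Fix $g$ and condition on the indices in the other blocks. Write $\mathbb P_j$ for the law when $J_g=j$. For $j\ne j'$ in block $g$, let $\varsigma$ be the first time at which $j$ or $j'$ lies in the support for the $\tau$-th time. Set $\varsigma=T$ if this does not happen before $T$.

Given the past, the output means under $\mathbb P_j$ and $\mathbb P_{j'}$ differ by at most $(md)^{-1/2}$. They are equal unless $j$ or $j'$ is in the support, which happens in at most $2(\tau-1)$ rounds before $\varsigma$. By the chain rule, the relative entropy between the two laws of the coins and the data of rounds $t<\varsigma$ is at most $(\tau-1)/(md)\le1/128$. By Pinsker's inequality, their total variation distance is at most $1/16$.

If $j$ is heavy, then either it reaches $\tau$ inclusions at time $\varsigma<T$, or $j'$ is heavy. The first event is determined by the coins and the rounds before $\varsigma$, and it implies that $j$ is heavy. Thus
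$$\mathbb P_j(j\text{ heavy})\le\mathbb P_{j'}(j\text{ heavy})+\mathbb P_j(j'\text{ heavy})+\tfrac1{16}.$$
This also holds for $j=j'$. Average over $j$, $j'$ and the other blocks, and sum over $g$, to get
$$\mathbb E\,\#\{g:J_g\text{ heavy}\}\le\frac2b\cdot\frac{db}{32}+\frac d{16}=\frac d8 .$$

So with probability at least $1/2$, at least $3d/4$ of the $J_g$ are not heavy. Each of these lies in $H_t$ for at least $T/2$ of the times $t<T$. Then $\mu_t=\#\{g:J_g\in H_t\}$ satisfies $\sum_{t<T}\mu_t\ge3dT/8$. Since $\varphi_{t,1}^T\beta_{t,1}=0$, the Cauchy–Schwarz inequality yields
$$R=\frac1{md}\sum_{t<T}\mu_t^2\ge\frac{9dT}{64m}\ge2^{-17}\frac{md^2}k .$$
For some value of $\theta$, the conditional probability of this event is at least $1/2$. ∎

### 4.3 Proof of Theorem 2

The parameter will carry a hidden label $J$ that takes $\Omega(m)$ values. The system runs in two phases.

The first phase enlarges the information matrices by an amount of order $d\log r$ in every label direction, while producing data that are exactly independent of $J$. The idea of obtaining logarithmic growth by feeding estimation errors back comes from the examples of Lai and Wei (1982) and Lattimore (2023).

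The leverage condition then permits large regressors. The second phase uses them to refute one label at a time, as in lower bounds for learning from equivalence queries (Angluin, 1990).

**Step 1: the random parameter.** Take $c_0=2^{-19}$. Put $d_0=\lceil d/2\rceil$, $d_1=d-d_0$ and $m_1=m-d_0$. Lemma 1 gives vectors $x_1,\dots,x_K\in\mathbb R^{m_1}$ with $K\ge2^{-18}m\ge4$. Rescale them to have norm $1/2$, and put $q=4k/d_1\le12k/d$. Choose $\psi_j\in\mathbb R^{m_1}$ with $\psi_j^Tx_l=1$ for $l=j$ and $\psi_j^Tx_l=0$ otherwise. Set
$$M_h=10\sqrt{d_0}\,2^h,\qquad L=\lfloor\tfrac14\log_2r\rfloor,\qquad N=d_0L .$$
Let $\theta=(a,x_J)$, where $a\sim N(0,M_0^{-2}I_{d_0})$ and $J$ is independent of $a$ and uniform on $\{1,\dots,K\}$. By Markov's inequality, $\mathbb P(\|\theta\|>1)\le1/75$.

**Step 2: the first phase.** To *measure* a nonzero vector $g\in\mathbb R^m$, let all sensors use the regressor $g/\sqrt{n\nu}$ for $\nu=\lceil\|g\|^2\rceil$ rounds. These regressors have norm at most one and total energy $\|g\|^2$. The matrices $P_{t,i}^{-1}$ remain equal to one another and increase by $gg^T/n$.

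The sum of the outputs divided by $\sqrt{n\nu}$ is $Y=g^T\theta+\omega$, with $\omega\sim N(0,1)$. The deviations of the outputs from their average are pure noise. Given $\nu$, they are independent of $\omega$, $\theta$ and the past.

For each $l=1,\dots,d_0$ in turn, start from $\mu_{0,j}=0$ for $j\le K$. For $h=0,\dots,L$, measure
$$g_h=M_h\Big(e_l,\,-\sum_j\mu_{h,j}\psi_j\Big).$$
The result is $Y_h=u_h+\omega_h$, where $u_h=M_h(a(l)-\mu_{h,J})$. From the seed, draw independent variables $v_h\sim N(0,1/2)$ and $\eta_{h,j}\sim N(0,1)$ for $j\ne J$. Then set
$$\eta_{h,J}=u_h-\tfrac12Y_h+v_h,\qquad\mu_{h+1,j}=\mu_{h,j}+\frac{Y_h+\eta_{h,j}}{M_{h+1}}\quad(j\le K).$$

The *record* consists of all the $Y_h$, all the $\eta_{h,j}$, and the deviations just described. It determines every regressor and output of this phase.

We claim that the record is independent of $J$. Suppose that $u_h$ is $N(0,1)$ conditionally on $J$ and the earlier record. This holds for $h=0$, because $a(l)$ has not yet been used. The definitions give
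$$Y_h=u_h+\omega_h,\qquad\eta_{h,J}=\tfrac12(u_h-\omega_h)+v_h,\qquad u_{h+1}=\tfrac12(u_h-\omega_h)-v_h .$$
These three Gaussian variables are conditionally uncorrelated, with variances $2$, $1$ and $1$. So the induction continues. Moreover $(Y_h,\eta_{h,1},\dots,\eta_{h,K})$ has law $N(0,\mathrm{diag}(2,I_K))$, whatever $J$ and the earlier record are. This proves the claim.

**Step 3: growth of the information matrix.** Let $V$ be the sum of $gg^T$ over all measured vectors. For $h<L$,
$$2g_h-g_{h+1}=\Big(0,\ \sum_j(Y_h+\eta_{h,j})\psi_j\Big).$$
Let $\Xi$ be the $N\times K$ matrix whose rows are the vectors $(Y_h+\eta_{h,j})_{j\le K}$, for all $l$ and all $h<L$. These rows are independent centered Gaussian vectors with covariance $I+2\mathbf 1\mathbf 1^T$. By the law of large numbers,
$$\Xi^T\Xi\succeq\tfrac14NI\tag{5}$$
with probability tending to one as $r\to\infty$.

For real numbers $\alpha_h$ we have $\sum_{h<L}(2\alpha_h-\alpha_{h+1})^2\le9\sum_{h\le L}\alpha_h^2$. Hence (5) implies, for every $v=(v',v'')\in\mathbb R^{d_0}\times\mathbb R^{m_1}$,
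$$v^TVv\ge\tfrac19\big\|\Xi\,(\psi_j^Tv'')_{j\le K}\big\|^2\ge\frac N{36}\sum_j(\psi_j^Tv'')^2 .$$
By (1), $P_{t,i}^{-1}\succeq V/n$ at all later times. Consequently each of the vectors
$$\pi_j=\tfrac16\sqrt{N/n}\,(0,\psi_j)$$
satisfies the leverage condition in (2) after the first phase.

The variances of the $\mu_{h,j}$ are bounded uniformly in $h$. So the expected energy of the first phase is at most $C(m)4^L\le C(m)\sqrt r$. We switch all regressors off permanently if the next measurement would take this energy above $r/4$, or if (5) fails. This event is determined by the record, and its probability tends to zero as $r\to\infty$.

**Step 4: a dichotomy for sparse vectors.** By Lemma 1, the compact set
$$\Big\{\sum_jc_jx_j:\ \sum_jc_j=1,\ \max_j|c_j|\le\frac3{4q}\Big\}$$
contains no $k$-sparse vector. The $k$-sparse vectors form a closed set. Choose $\gamma>0$ smaller than the distance between these two sets and smaller than $1/(4q\max_j\|\psi_j\|)$. This choice does not depend on $r$.

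Suppose that a $k$-sparse vector $b$ is at distance less than $\gamma$ from the affine hull of $\{x_j:j\in I\}$. Write $b=\sum_{j\in I}c_jx_j+e$ with $\sum c_j=1$ and $\|e\|<\gamma$. Then $|c_j|>3/(4q)$ for some $j\in I$. For this $j$,
$$|\psi_j^Tb|\ge1/(2q).\tag{6}$$

**Step 5: the second phase.** Only sensor 1 now has nonzero regressors. Start with $I=\{1,\dots,K\}$. At each time, let $b$ consist of the last $m_1$ elements of $\beta_{t,1}$. If $b$ is not $k$-sparse, the system switches off; this never happens for a $k$-sparse algorithm. Let $e$ be $b$ minus its orthogonal projection onto the affine hull of $\{x_j:j\in I\}$.

- **(A)** If $\|e\|\ge\gamma$, use the regressor $(0,e/\|e\|)$. For all $J\in I$ the output has the same mean, and the round adds at least $\gamma^2$ to the regret.
- **(B)** Otherwise, take the least $j\in I$ satisfying (6), use the regressor $\pi_j$, and delete $j$ from $I$. For all remaining $J$ the output has mean zero, and the round adds at least $N/(144nq^2)$ to the regret.

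Switch off after $\lfloor r/4\rfloor$ rounds of type (A) or $\lfloor K/4\rfloor$ rounds of type (B), whichever comes first. The rounds of type (B) have total energy at most $C(m)\log r$. Thus (2) holds for large $r$.

Consider a fictitious run with the same record, coins and second-phase noise. In it, the output mean is the common value on $I$ in rounds of type (A), and zero in rounds of type (B). This run is independent of $J$ and deletes at most $K/4$ labels. With probability at least $3/4$ it never deletes $J$, and then it coincides with the actual run.

Hence, with probability at least $\frac34-\frac1{75}-o(1)$, we have both $\|\theta\|\le1$ and
$$R\ge\min\Big\{\lfloor r/4\rfloor\gamma^2,\ \frac{\lfloor K/4\rfloor N}{144nq^2}\Big\}.$$
For $r\ge r_0(m)$ this probability exceeds $1/2$, and the minimum is its second term. That term is at least $c\,md^3\log r/(nk^2)$. Conditioning on a suitable value of $\theta$ gives the required system. ∎

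### 4.4 Proof of Theorem 3

We work on the event (4), where the argument is deterministic. Put $\Delta_t=W_{t+D}-W_t$ and $\Gamma=2^{D+2}$.

**Step 1: reduction.** The vector $\bar u_t$ is used only within rounds $t,\dots,t+D-1$. Hence
$$R\le2B+2\sum_t\|\bar u_t\|_{\Delta_t}^2 .\tag{7}$$
We also have
$$\|(\theta,1)\|_{W_t}^2\le\bar B,\qquad\Delta_t\preceq\Gamma W_t .\tag{8}$$
The first inequality follows from (4). For the second, let
$$V_t=\sum_iP_{t,i}^{-1}=nI+\sum_{s<t}\sum_i\varphi_{s,i}\varphi_{s,i}^T .$$
The leverage condition gives $V_{t+1}\preceq2V_t$. For $u=(x,\xi)\in\mathbb R^m\times\mathbb R$ put $x'=x-\xi\theta$, so that $\chi_{s,i}^Tu=\varphi_{s,i}^Tx'+\xi(\varphi_{s,i}^T\theta-z_{s,i})$. By (4),
$$\|x'\|_{V_t}^2\le2\|u\|_{W_t}^2,\qquad\|u\|_{\Delta_t}^2\le2(2^D-1)\|x'\|_{V_t}^2+2B\xi^2\le\Gamma\|u\|_{W_t}^2 .$$
This proves (8). It follows that, for all $u$ and $u'$,
$$\|u\|_{\Delta_t}^2\le2\Gamma\big(\|u'\|_{\Delta_t}^2+\|u'-u\|_{W_t}^2\big).\tag{9}$$

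**Step 2: proof of part 2.** Let $F_t=\|\bar u_t\|_{W_t}^2$, which lies in $[0,\bar B]$. Since $\bar u_t$ minimizes this quadratic form on an affine space,
$$F_{t+D}-F_t=\|\bar u_{t+D}\|_{\Delta_t}^2+\|\bar u_{t+D}-\bar u_t\|_{W_t}^2 .$$
By (9), $\sum_t\|\bar u_t\|_{\Delta_t}^2\le2\Gamma D\bar B$. Now use (7).

**Step 3: optimality conditions for $g_W$.** The first term of $g_W$ is a matrix entropy, as in Tsuda, Rätsch and Warmuth (2005). We use two standard trace inequalities (see Carlen, 2010). Klein's inequality states that, for positive definite $X$ and $Y$,
$$\mathcal D(X,Y):=\operatorname{tr}(X\log X-X\log Y-X+Y)\ge0 .$$
The Golden–Thompson inequality states that $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric $A$ and $A'$.

Note that $f(0)=0$ and $f'\ge1$ on $[0,\infty)$. In the variables $v_S=\sqrt{p_S}\,u_S$, the function $g_W$ extends continuously to the closure of its domain and is coercive. A vector $v_S$ whose last element is zero can be replaced by zero without increasing the value. So a minimizer $(p,u)$ exists. All its $p_S$ are positive, because $x\log x$ has slope $-\infty$ at zero.

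Put $A=W^{1/2}MW^{1/2}$ and $\Lambda=W^{1/2}f'(A)W^{1/2}\succeq W$. Stationarity says that $u_S$ minimizes $\|\cdot\|_\Lambda^2$ on $U_S$, and that $\|u_S\|_\Lambda^2+\lambda\log p_S$ does not depend on $S$.

Let $(p',u')$ be any other configuration, with matrices $M'$ and $A'=W^{1/2}M'W^{1/2}$. Put $X=A'+\varepsilon I$ and $Y=A+\varepsilon I$. Direct expansion gives
$$\operatorname{tr}f(A')-\operatorname{tr}f(A)=\mathcal D(X,Y)+\operatorname{tr}\big(\Lambda(M'-M)\big).$$
With the stationarity conditions, this yields
$$g_W(p',u')-g_W(p,u)=\mathcal D(X,Y)+\lambda\,\mathrm{KL}(p'\|p)+\sum_Sp'_S\|u'_S-u_S\|_\Lambda^2 .\tag{10}$$

**Step 4: increase of the minimum.** Let $G_t=\min g_{W_t}$. Fix $t$, and write $W=W_t$, $\Delta=\Delta_t$ and $\delta=G_{t+D}-G_t$. Let $(p,u)$ and $(p',u')$ be the minimizers at times $t$ and $t+D$, and put $\ell_S=\|u_S\|_\Delta^2$.

The matrices $W^{1/2}M'W^{1/2}$ and $M'^{1/2}WM'^{1/2}$ have the same eigenvalues, and these are nondecreasing in $W$. Since $f(x)-x$ is nondecreasing,
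$$g_{W+\Delta}(p',u')\ge g_W(p',u')+\operatorname{tr}(M'\Delta).$$
By (10),
$$\delta\ge\mathcal D(X,Y)+\lambda\,\mathrm{KL}(p'\|p)+\sum_Sp'_S\big(\|u'_S\|_\Delta^2+\|u'_S-u_S\|_W^2\big).\tag{11}$$

We draw two consequences. First, (9) and the variational formula for relative entropy give
$$\delta\ge\lambda\,\mathrm{KL}(p'\|p)+\sum_S\frac{p'_S\ell_S}{2\Gamma}\ge-\lambda\log\sum_Sp_Se^{-\ell_S/(2\Gamma\lambda)}\ge\frac1{4\Gamma}\sum_Sp_S\min\{\ell_S,2\Gamma\lambda\}.\tag{12}$$
The last step uses $-\log x\ge1-x$ and $1-e^{-x}\ge\frac12\min\{x,1\}$.

Second, let $\Theta=\Gamma^{-1}W^{-1/2}\Delta W^{-1/2}$, so that $0\preceq\Theta\preceq I$. Klein's inequality for $X$ and $e^{\log Y-\Theta}$, followed by the Golden–Thompson inequality, gives
$$\mathcal D(X,Y)+\operatorname{tr}(X\Theta)\ge\operatorname{tr}Y-\operatorname{tr}e^{\log Y-\Theta}\ge\operatorname{tr}\big(Y(I-e^{-\Theta})\big)\ge\tfrac12\operatorname{tr}(A\Theta).$$
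Also $\operatorname{tr}(M'\Delta)\ge\operatorname{tr}(A'\Theta)\ge\operatorname{tr}(X\Theta)-\varepsilon\bar m$. So (11) implies
$$\delta\ge\frac1{2\Gamma}\sum_Sp_S\ell_S-\varepsilon\bar m .\tag{13}$$

**Step 5: proof of parts 1 and 3.** Take $c_S$ and $\tilde M$ from Lemma 3, and put $\rho_t=\operatorname{tr}(\tilde M\Delta)=\sum_Sp_Sc_S\ell_S$. That lemma gives $c_S\ell_S\le\min\{\ell_S,2\bar m\rho_t\}$.

If $\bar m\rho_t\le\Gamma\lambda$, then (12) gives $\rho_t\le4\Gamma\delta$. Otherwise $2\Gamma\varepsilon\bar m=\Gamma\lambda/(2\bar m)<\rho_t/2$, and (13) gives $\rho_t\le2\Gamma\delta+\rho_t/2$. In both cases,
$$\rho_t\le4\Gamma(G_{t+D}-G_t).$$

Evaluate $g_{W_t}$ at a point mass on $(\theta,1)$. By (8) and $\binom md\le e^m$,
$$0\le G_t\le f(\bar B)+\lambda m\le2\bar B\log(1+4m\bar m^2)+\bar B .$$
Since $D\le n$, summing over $t$ gives $\sum_t\rho_t\le C_1d\log m\,\log r$, with $C_1$ depending only on $n$.

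In Algorithm 1, Lemma 3 gives $\|\bar u_t\|_{\Delta_t}^2\le2(1+\bar m/j)\rho_t$, where $j\ge k/(2d)$. With (7), this proves part 1.

In part 3 the data are independent of the coins. Given the data, the mean of $\|\bar u_t\|_{\Delta_t}^2$ is at most $2\rho_t$ by Lemma 3, and (7) again applies. ∎

## 5 An example

**Example 1.** A simple way to use a known sparsity level is to run (1) and keep the $d$ elements of largest magnitude in each estimate. Let $m\ge128d$, and close the loop by (3) using these truncated estimates.

By Theorem 1 with $k=d$, there is a parameter for which the truncated estimates have regret at least $2^{-17}md$ with probability at least $1/2$. By Proposition 1 and Markov's inequality, the untruncated estimates computed from the same data have regret at most $8n(1+2m\log m)$ with probability at least $3/4$. Both events occur together with probability at least $1/4$.

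For fixed $n$ and $d=\lfloor m/128\rfloor$, truncation to the correct sparsity thus raises the regret from $O(m\log m)$ to $\Omega(m^2)$. By Theorem 1, no other rule for choosing $d$ elements and their values avoids this in the worst case.

## 6 Concluding remarks

For Gaussian noise, bounded leverage and a fixed network, sparsity of the parameter lowers the achievable regret to $O(d\log r)$. Requiring the estimates to be equally sparse raises the worst-case regret under feedback to $\Omega(md\log r)$, for $2\le d\le c_0m$ and large $r$. This suggests using a dense estimate inside the loop and reporting the estimated zero set separately.

Several questions remain. We do not know whether the factor $\log m$ in Theorem 3 is necessary. For $k$ much larger than $d$ and $r\to\infty$, Theorems 2 and 3 differ by a further factor $k/d$. The numerical constants and the dependence on the network have not been optimized. Finally, Algorithm 1 relays raw data and enumerates supports, so it shows what is statistically possible and is not a practical procedure.
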